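# A SHORT PROOF OF THE KAŇKOVÁ–ŠMÍD BOUND FOR DISCRETIZED MULTISTAGE STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

Kaňková and Šmíd discretize the noise of a multistage program with linear autoregressive data on a quantile grid with $m$ points per coordinate. They bound the error of the optimal value by Wasserstein distances of the marginals and, for exponentially decaying marginal densities, obtain the rate $o(m^{-1+c})$. We give a short, self-contained proof, based on the fact that the discretization moves every coordinate towards its last grid point. The noise is assumed integrable, and the cost-to-go functions Lipschitz in the latest observation at the states of the discretized problem. For the rate, the last grid point must grow at a suitable speed. The last two conditions are implicit in the original proof, and an example shows that they cannot be left out.

*Keywords:* multistage stochastic programming, autoregressive sequence, quantile discretization, Wasserstein metric, convergence rate

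*AMS Subject Classification:* 90C15, 90C59

## 1. INTRODUCTION

Consider $s$-dimensional random data

$$\xi^k=A\xi^{k-1}+\eta^k,\quad k=0,\dots,M,\qquad \xi^{-1}=z^{-1},$$

where the matrix $A$ and the vector $z^{-1}$ are known, and $\eta^0,\dots,\eta^M$ are independent copies of a random vector $\eta$ with distribution function $F$. Write $\bar x^k=[x^0,\dots,x^k]$ for the decisions and $\bar z^k=[z^0,\dots,z^k]$ for the observations. The associated multistage problem reads:

Find

$$\varphi_F=\inf\{\mathsf E\,g_F^0(x^0,Az^{-1}+\eta)\mid x^0\in\mathcal K^0\},\tag{1}$$

where $g_F^M=g$ is a given cost function and, for $k=1,\dots,M$,

$$g_F^{k-1}(\bar x^{k-1},\bar z^{k-1})=\inf\{\mathsf E\,g_F^k(\bar x^k,\bar z^{k-1},Az^{k-1}+\eta)\mid x^k\in\mathcal K^k(\bar x^{k-1},\bar z^{k-1})\}.\tag{2}$$

The constraint sets are nonempty and do not depend on $F$. Replacing $\eta$ in (1), (2) by a finitely valued vector $\zeta$ with distribution function $G$ defines $\varphi_G$ and $g_G^k$.

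We denote by $\|\cdot\|$ the $\mathcal L_1$ norm and by $F_i,G_i$ the one-dimensional marginals. The Wasserstein distance $d(F_i,G_i)$ is the infimum of $\mathsf E|Y-Y'|$ over all pairs with $Y\sim F_i$, $Y'\sim G_i$.

The main result of Kaňková and Šmíd [4, Theorem 1] concerns a distribution $G=G^m$ on a quantile grid with at most $m^s$ points. For integrable noise and Lipschitz cost-to-go functions $g_F^k$, it asserts that

$$|\varphi_F-\varphi_{G^m}|\le C\sum_{i=1}^s d(F_i,G_i^m).\tag{3}$$

For marginal densities with exponential tails, it further asserts that, given $c>0$,

$$\lim_{m\to\infty}m^{1-c}\,|\varphi_F-\varphi_{G^m}|=0.\tag{4}$$

This paper gives an elementary proof of both assertions. The empirical estimates of [4] are not treated.

Two points of the original statement must be read in the way its proof uses them. The Lipschitz condition has to hold at the states reached by the discretized problem. The last grid point, which is $m^{1/r}$ in [4], has to be taken with $r>1/c$. Without either provision the statement is false (Section 4.3). We also show that a logarithmic last grid point gives the error $O(m^{-1}\ln m)$, and hence (4) for all $c$ at once.

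## 2. PROBLEM ANALYSIS

The proof in [4] expands the error into a telescoping sum of nested problems. Each term is estimated by a lemma of Šmíd [7]. The rate is then obtained from Vallander's formula [9], an asymptotic tail estimate and a splitting of an integral into three parts. Related later results are in [3, 8]. For general scenario trees and the nested distance see [6].

A shorter proof can be assembled from later literature, in four steps:

- backward induction, as in [5, Theorem 4.1];
- the Kantorovich–Rubinstein inequality;
- the reduction to marginals for measures with a common copula [1], which rests on the optimality of the quantile coupling;
- an estimate for quantile grids, as in [2, Section 2].

We keep the backward induction, which is standard, and replace the transport theory by one observation. The grid of [4] rounds a number $t$ to a point $q(t)$ lying between $t$ and the last grid point $b$. Therefore

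$$|t-q(t)|=|t-b|-|q(t)-b|.\tag{5}$$

The expectation of the right-hand side depends only on the two marginal laws, which gives (3). It is also a difference of two nearly cancelling sums, which gives (4). No copulas, existence of optimal couplings or formulas for $d$ are needed.

Certifying a coupling by a Lipschitz function is the elementary half of Kantorovich duality. A cancellation by shifting quantiles was used by Jourdain and Reygner [2, Section 2] for midpoint grids, and they also obtained the order $m^{-1}\ln m$ for the exponential law. Our contribution is to see that, for the grid of [4], identity (5) does both jobs. No cited result is used in the proofs below.

## 3. ONE-STAGE PROBLEMS

Fix a natural number $m$ and real numbers $b_1,\dots,b_s$. Put $t_{i,0}=-\infty$, $t_{i,m}=+\infty$ and

$$t_{i,j}=\inf\{t\mid F_i(t)\ge j/m\},\qquad j=1,\dots,m-1.$$

Define $q(u)=[q_1(u_1),\dots,q_s(u_s)]$ by

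$$q_i(t)=\min\{t_{i,j},\,b_i\}\quad\text{for } t_{i,j-1}\le t<t_{i,j},\quad j=1,\dots,m,\tag{6}$$

and let $G^m$ be the distribution function of $q(\eta)$. This is the discretization of [4, (9), (10), (13), (20), (21)]: each coordinate is rounded up to the next quantile, and the grid ends at $b_i$. We write $a^+=\max\{a,0\}$.

**Proposition 1.** Let $\mathsf E\|\eta\|<\infty$ and $i\in\{1,\dots,s\}$. Then

$$\mathsf E|\eta_i-q_i(\eta_i)|=d(F_i,G_i^m).\tag{7}$$

If, moreover, $F_i$ is continuous and $b_i\ge0$, then

$$d(F_i,G_i^m)\le\frac{2b_i}{m}+\mathsf E(|\eta_i|-b_i)^+.\tag{8}$$

P r o o f. We drop the index $i$. If $t<b$, then $t\le q(t)\le b$. If $t\ge b$, then $q(t)=b$. So (5) holds. For any pair $Y\sim F$, $Y'\sim G^m$ it gives

$$\mathsf E|\eta-q(\eta)|=\mathsf E|Y-b|-\mathsf E|Y'-b|\le\mathsf E|Y-Y'|.$$

Since $(\eta,q(\eta))$ is itself such a pair, (7) follows.

If $F$ is continuous, every cell in (6) has probability $1/m$. On the $j$th cell $|q(t)-b|=(b-t_j)^+$, and this number is at least $(b-t)^+$ for all $t$ in the next cell. Hence

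$$\mathsf E|q(\eta)-b|=\frac1m\sum_{j=1}^{m-1}(b-t_j)^+\ge\mathsf E\big[(b-\eta)^+\mathbf 1_{\{\eta\ge t_1\}}\big].$$

Subtract this from $\mathsf E|\eta-b|=\mathsf E(\eta-b)^++\mathsf E(b-\eta)^+$. By (5) and (7),

$$d(F,G^m)\le\mathsf E(\eta-b)^++\mathsf E\big[(b-\eta)^+\mathbf 1_{\{\eta<t_1\}}\big].$$

Now (8) follows from $(b-\eta)^+\le 2b+(-\eta-b)^+$ and $P\{\eta<t_1\}=1/m$. □

## 4. MULTISTAGE PROBLEMS

### 4.1. Multistage analysis

Let $\zeta$ be a finitely valued random vector on the same probability space as $\eta$. Call $(\bar x^k,\bar z^k)$ a *state of stage $k$* if, for $j=0,\dots,k$, the decision $x^j$ belongs to its constraint set and $z^j-Az^{j-1}$ is an atom of $\zeta$. Stage $-1$ has a single state, the initial one. There we read $g_F^{-1},g_G^{-1}$ as $\varphi_F,\varphi_G$, so that (1) is the case $k=0$ of (2). We assume:

L.1 For $k=0,\dots,M$ there is a constant $L_k>0$ such that, for every state $(\bar x^{k-1},\bar z^{k-1})$ and every feasible $x^k$, the function $g_F^k(\bar x^k,\bar z^{k-1},\cdot)$ is real-valued and $L_k$-Lipschitz on $R^s$ with respect to $\|\cdot\|$.

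**Proposition 2.** Let $\mathsf E\|\eta\|<\infty$ and let $\varphi_F$ be finite. If L.1 holds, then

$$|\varphi_F-\varphi_G|\le(L_0+\dots+L_M)\,\mathsf E\|\eta-\zeta\|.$$

P r o o f. Let $e_k$ be the supremum of $|g_F^k-g_G^k|$ over the states of stage $k$, so that $e_M=0$. Fix a state of stage $k-1$ and a feasible $x^k$. Put $h_F(u)=g_F^k(\bar x^k,\bar z^{k-1},Az^{k-1}+u)$, and define $h_G$ likewise. Then

$$|\mathsf Eh_F(\eta)-\mathsf Eh_G(\zeta)|\le\mathsf E|h_F(\eta)-h_F(\zeta)|+\mathsf E|h_F(\zeta)-h_G(\zeta)|\le L_k\mathsf E\|\eta-\zeta\|+e_k.$$

The bound does not depend on $x^k$, so it also holds for the difference of the infima over $x^k$. Thus $e_{k-1}\le e_k+L_k\mathsf E\|\eta-\zeta\|$. Sum over $k=0,\dots,M$. □

### 4.2. Deterministic approximation

For the rate we use the two tail assumptions of [4]:

B.1 Every $F_i$ has a density $f_i$.

B.2 There are $C_1,C_2,T>0$ such that $f_i(t)\le C_1e^{-C_2|t|}$ for $|t|>T$ and all $i$.

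**Theorem 1.** Let $\mathsf E\|\eta\|<\infty$ and let $\varphi_F$ be finite. If

1. $G^m$, $m=1,2,\dots$, is given by (6) with arbitrary real $b_i=b_i(m)$,
2. L.1 holds for $\zeta=q(\eta)$, with constants not depending on $m$,

then (3) holds with $C=L_0+\dots+L_M$.

If, moreover, B.1 and B.2 hold and $b_i(m)\ge C_2^{-1}\ln m$ for all $i$ and all large $m$, then

$$|\varphi_F-\varphi_{G^m}|=O\big(m^{-1}\max_i b_i(m)\big).\tag{9}$$

In particular, (4) holds for a given $c>0$ if $b_i=m^{1/r}$ with $r>1/c$. It holds for all $c>0$ if $b_i=C_2^{-1}\ln m$.

P r o o f. By (7), $\mathsf E\|\eta-q(\eta)\|=\sum_i d(F_i,G_i^m)$, so Proposition 2 gives (3). For large $m$ we have $b_i\ge T$, and then

$$\mathsf E(|\eta_i|-b_i)^+\le2C_1\int_{b_i}^\infty(t-b_i)e^{-C_2t}\,\mathrm dt=\frac{2C_1}{C_2^2}\,e^{-C_2b_i}\le\frac{2C_1}{C_2^2\,m}.$$

Inserting this into (8) and (3) gives (9). For the two choices of $b_i$, (9) reads $O(m^{-1+1/r})$ and $O(m^{-1}\ln m)$, respectively. □

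**Remark 1.** The constant $C$ is the best possible. For fixed $m$, $b=[b_1,\dots,b_s]$ and the cost $g=\sum_kL_k\|z^k-Az^{k-1}-b\|$, relations (5) and (7) give equality in (3).

### 4.3. Comparison with the original assumptions

Theorem 1 does not need $A$ to be nonsingular, nor assumption D.2 of [4]. Of the compactness and uniform continuity assumed there, it uses only the consequence that $\varphi_F$ is finite.

It remains to compare L.1 with assumption W.1 of [4]. That assumption imposes the same Lipschitz condition for all decisions and for $\bar z^{k-1}\in Z^0\times\dots\times Z^{k-1}$, where $Z^j$ is the support of $\xi^j$. The expansion [4, (19)], however, applies it at histories generated by $G^m$, which is exactly L.1. The following corollary states what holds under W.1 as printed. Let $Z$ denote the support of $\eta$.

**Corollary 1.** In Theorem 1, replace assumption 2 by W.1.

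a. If the atoms of every $G^m$ lie in $Z$ (for instance, if $Z=R^s$), all conclusions remain valid.

b. In general they remain valid, with $2C$ in place of $C$, if each atom is moved to a nearest point of $Z$ before the approximate problem is solved. The right-hand side of (3) still refers to the unmoved marginals.

P r o o f. By independence, $Az^{-1}+Z=Z^0$ and $AZ^{j-1}+Z\subset Z^j$. So if the atoms lie in $Z$, every state has $z^j\in Z^j$ for all $j$, and W.1 implies L.1. This proves a.

For b, let $\zeta$ be $q(\eta)$ after the move. Since $\eta\in Z$ almost surely, $\|\zeta-q(\eta)\|\le\|\eta-q(\eta)\|$. Hence $\|\eta-\zeta\|\le2\|\eta-q(\eta)\|$, and the proof of Theorem 1 applies to $\zeta$. □

**Example 1.** We show that neither provision of Section 1 can be dropped. Let $s=M=1$, $A=\frac12$, $z^{-1}=0$, and let all constraint sets be $\{0\}$. Let $\eta$ be uniform on $[-1,1]$, and take $b=m^{1/r}$ with a fixed $r>1$. The quantiles $t_1,\dots,t_{m-1}$ sum to zero, so $\mathsf Eq(\eta)=b/m$.

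a. Take $g=h(z^0)(z^1-z^0/2)$ with $h(z)=(e^z-e)^+$. Then $g_F^0\equiv0$, and $g_F^1=0$ whenever $z^0\in Z^0=[-1,1]$. So W.1 and the other printed hypotheses of [4, Theorem 1] hold. Nevertheless $\varphi_F=0$, while

$$\varphi_{G^m}=\mathsf Eh(q(\eta))\cdot\mathsf Eq(\eta)=\frac{(e^b-e)\,b}{m^2}\to\infty.$$

Since $d(F,G^m)\le2b/m\to0$ by (8), both (3) and (4) fail. Thus W.1 alone does not control the cost when atoms leave the support.

b. Take $g=z^0$. Then both W.1 and L.1 hold, and $\varphi_{G^m}-\varphi_F=m^{-1+1/r}$. Hence (4) fails for $c\le1/r$.
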